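\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]

\title{A Short Proof that One-hidden-layer Convolutional Networks\\ with Overlaps Are Learnable}
\author{Claude}
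\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Du and Goel that a convolutional network with an unknown filter, unknown output weights and overlapping patches can be properly learned in polynomial time from symmetric isotropic inputs. Solving a $2\times2$ linear system shows that the vector $\E[y\vx]$ determines the filter up to an index and three numbers. Our learner tries all choices on a grid and fits the output weights by ridge regression. The only outside result in the proof is Hoeffding's inequality. The proof covers every filter, including some on which the original algorithm fails, and it allows a stride of exactly half the filter size.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Learning even one convolutional filter is NP-hard when the input distribution is arbitrary \citep{bg17}. Under distributional assumptions the problem becomes tractable, but most analyses require disjoint patches or a known output layer. \citet{dg18} dropped both requirements, using the theory of non-convex stochastic optimization. We show that elementary linear algebra is enough.

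The networks in question are
\begin{equation}
f(\vx,\vw,\va)=\sum_{j=1}^k a_j\,\sigma\big(\vw^\top\mP_j\vx\big),\qquad \vx\in\R^d,\quad \vw\in\R^r,\quad \va\in\R^k. \label{eq:cnn}
\end{equation}
Here $\mP_j\vx=(x_{(j-1)s+1},\dots,x_{(j-1)s+r})$ is the $j$-th patch, $s$ is the stride, $d\ge(k-1)s+r$, and $\sigma$ is the activation. The learner knows neither the filter $\vw$ nor the output weights $\va$. Neighboring patches overlap when $s<r$.

\paragraph{Our Contributions}
We give a short, self-contained proof of the following theorem, which \citet{dg18} state for $s\ge\lfloor r/2\rfloor+1$.

\begin{thm}[Main Theorem (Informal)]
\label{thm:informal}
Let $s\ge r/2$, and let the inputs be symmetric, isotropic and bounded. Then networks of the form~\eqref{eq:cnn} with a piecewise linear activation as in Assumption~\ref{as:act} can be properly learned in polynomial time.
\end{thm}

Theorem~\ref{thm:main} gives explicit parameters. Our learner differs from theirs, and some change is necessary. Their algorithm needs the filter to have weight on its non-overlapping part, which their hypotheses do not guarantee (Proposition~\ref{prop:fail}). We assume nothing about the filter or the output weights.

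\paragraph{Technical Insights}
Cut $\E[y\vx]$ into blocks of length $s$, and cut the target filter into two such blocks $\vect{u},\vect{v}$. By symmetry of the inputs, the $j$-th block of $\E[y\vx]$ is a fixed multiple of $a_j\vect{u}+a_{j-1}\vect{v}$. Two consecutive blocks therefore give two linear equations for $\vect{u}$ and $\vect{v}$. Their coefficients involve only three unknown numbers, $a_{j-1},a_j,a_{j+1}$, which we can afford to guess. The determinants of these systems add up to a sum of squares, so one of them is at least inverse polynomial. Once the filter is fixed, fitting $\va$ is a linear problem.

This argument replaces the landscape theorem for matrix factorization \citep{gjz17}, the convergence theorem for noisy stochastic gradient descent \citep{ghjy15}, and the perturbation analysis of the Convotron iteration, all of which the original proof uses. We aim at a short proof and do not optimize the polynomial running time.

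\paragraph{Related Work}
The closest work is \citet{dg18}, and we know of no other proof of their theorem. It builds on \citet{gkm18}, who introduced Convotron to learn a filter with overlapping patches and average pooling. The observation that symmetry removes the nonlinearity from $\E[y\vx]$ is Lemma~1 of \citet{gkm18}, and we reprove it in one line. \citet{gklw19} used that observation to learn a single neuron directly from empirical moments, on the way to fully connected networks with many outputs.

For disjoint patches, \citet{os18} learn several convolutional layers from Gaussian inputs by a rank-one tensor decomposition, \citet{cg19} obtain sharp sample bounds for two unknown layers, and \citet{yscf26} estimate filters by Stein's method.

Using moments to reach a low-dimensional set of candidates, and then searching a net, is a known strategy. \citet{dkkz20} apply it to positive combinations of ReLUs under Gaussian inputs. Cutting a strided convolution into blocks is standard in blind channel identification \citep{xltk95}. Our determinant bound is a crude discrete Poincar\'e inequality, and it plays the part of the Toeplitz eigenvalue bound of \citet{dg18}. What we add is the three-parameter formula for the filter and its use to prove the theorem.

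\paragraph{Organization}
Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the assumptions, the algorithm and the theorem. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:con} concludes. The appendix recalls Hoeffding's inequality and proves two side remarks that the main proof does not use.

\section{Preliminaries}
\label{sec:pre}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $\overline{\vp}=\vp/\norm{\vp}$, with $\overline{\vect{0}}=\vect{0}$. Running time counts real arithmetic operations, including square roots and comparisons.

The learner receives independent samples $(\vx,y)$ with $\vx\sim\mathcal{Z}$ and $y=f(\vx,\vw^*,\va^*)$. It must output a pair $(\vw,\va)$ with small risk
\[
L(\vw,\va)=\E\big[(f(\vx,\vw,\va)-y)^2\big].
\]
As in \citet{dg18}, the scale of the target is $\sigma_1=\norm{\vw^*}\norm{\va^*}$. We set $a_j^*=0$ for $j\notin\{1,\dots,k\}$. The vector of hidden units is
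\[
\phi_{\vw}(\vx)=\big(\sigma(\vw^\top\mP_j\vx)\big)_{j=1}^k,\qquad\text{so that}\qquad f(\vx,\vw,\va)=\va^\top\phi_{\vw}(\vx).
\]
For $\vm\in\R^d$, the \emph{$j$-th block} $\vm_{[j]}\in\R^s$ consists of coordinates $(j-1)s+1,\dots,js$. Coordinates beyond $d$ are read as zero.

\section{Main Result}
\label{sec:main}

\subsection{Assumptions}
The assumptions are those of \citet{dg18}, with a slightly weaker condition on the stride.

\begin{asmp}[Inputs]
\label{as:dist}
The vectors $\vx$ and $-\vx$ have the same law, $\E[\vx\vx^\top]=\mathbf{I}$, and $\norm{\vx}\le B$ almost surely.
\end{asmp}

In particular $r\le d=\E\norm{\vx}^2\le B^2$.

\begin{asmp}[Stride]
\label{as:stride}
$s\ge r/2$.
\end{asmp}

Thus each input coordinate lies in at most two patches.

\begin{asmp}[Activation]
\label{as:act}
For a known constant $\alpha\neq-1$, we have $\sigma(t)=t$ when $t\ge0$ and $\sigma(t)=\alpha t$ when $t<0$.
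\end{asmp}

The condition $\alpha\ne-1$ is implicit in \citet{dg18}, whose analysis divides by $1+\alpha$; see also Proposition~\ref{prop:abs}. If $|\alpha|>1$, the network with slope $\alpha$ and parameters $(\vw,\va)$ equals the network with slope $1/\alpha$ and parameters $(-\vw,-\alpha\va)$. This changes $\sigma_1$ only by a constant factor. So from now on we take $-1<\alpha\le1$ and put $\kappa=(1+\alpha)/2\in(0,1]$. Then $\sigma$ is $1$-Lipschitz and
\begin{equation}
\sigma(t)=\kappa t+(1-\kappa)|t|. \label{eq:split}
\end{equation}

\subsection{Algorithm}
Algorithm~\ref{alg:main} has two stages. The first lists candidate filters, and the second selects one together with its output weights.

\paragraph{Stage 1: Listing Candidate Filters}
For $1\le j\le k$, $\vc=(c_-,c_0,c_+)\in\R^3$ and $\vm\in\R^d$, define the bilinear map
\[
F_j(\vc,\vm)=\text{the first $r$ coordinates of }
\begin{pmatrix}
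c_0\,\vm_{[j]}-c_-\,\vm_{[j+1]}\\[2pt]
c_0\,\vm_{[j+1]}-c_+\,\vm_{[j]}
\end{pmatrix}.
\]
Given an estimate $\widehat{\vm}$ of $\E[y\vx]$ and a positive integer $N$, the list is
\begin{equation}
\cW=\Big\{\,\overline{F_j(\vc,\widehat{\vm})}\ :\ 1\le j\le k,\ \ \vc\in\big\{0,\pm\tfrac1N,\pm\tfrac2N,\dots,\pm1\big\}^3\Big\}. \label{eq:list}
\end{equation}
It has at most $k(2N+1)^3$ members, each of norm at most $1$.

\paragraph{Stage 2: Ridge Regression}
Let $\widehat{\E}$ be the average over a fresh sample, and let $\widehat L(\vw,\va)=\widehat{\E}[(f(\vx,\vw,\va)-y)^2]$. For fixed $\vw$ and $\lambda>0$, the function $\widehat L(\vw,\va)+\lambda\norm{\va}^2$ is minimized at
\[
\va=\big(\widehat{\E}[\phi_{\vw}\phi_{\vw}^\top]+\lambda\mathbf{I}\big)^{-1}\,\widehat{\E}[y\phi_{\vw}].
\]
We compute this for each $\vw\in\cW$ and keep the best pair.

\begin{algorithm}[t]
\caption{List and Regress}
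\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Sample sizes $T_1,T_2$, grid parameter $N$, penalty $\lambda>0$.
\State \textbf{Stage 1}: Let $\widehat{\vm}$ be the average of $y\vx$ over $T_1$ samples. Form the list $\cW$ in~\eqref{eq:list}.
\State \textbf{Stage 2}: Draw $T_2$ new samples. Return a minimizer $(\widehat{\vw},\widehat{\va})$ of $\widehat L(\vw,\va)+\lambda\norm{\va}^2$ over $\cW\times\R^k$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorem}

\begin{thm}[Theorem~\ref{thm:informal} (Formal)]
\label{thm:main}
Suppose Assumptions~\ref{as:dist}--\ref{as:act} hold, and let $\epsilon,\delta\in(0,1)$. Set $\lambda=\epsilon/8$, $N=\lceil48Bk^3/(\kappa\sqrt{\epsilon})\rceil$, and
\[
T_1=\Big\lceil4dB^4N^2\log\frac{4d}{\delta}\Big\rceil,\qquad
T_2=\Big\lceil\frac{32(k+1)^2B^4}{\lambda^2}\log\frac{4(k+1)^3(2N+1)^3}{\delta}\Big\rceil.
\]
Then Algorithm~\ref{alg:main} uses $\poly(k,B,1/\epsilon,\log(1/\delta))$ samples and time, and with probability at least $1-\delta$,
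\[
\E_{\vx\sim\mathcal{Z}}\big[(f(\vx,\widehat{\vw},\widehat{\va})-f(\vx,\vw^*,\va^*))^2\big]\le\epsilon\,\sigma_1^2.
\]
\end{thm}

For absolute error $\epsilon$, run the algorithm with $\epsilon/S^2$ for any bound $S\ge\max(1,\sigma_1)$. The cost is then also polynomial in the scale, as it is in Section~4.4 of \citet{dg18}.

Two remarks explain the form of the statement. Both are proved in Appendix~\ref{app:omitted}. First, Theorem~3.1 of \citet{dg18} asserts this guarantee for their own Algorithm~1. That algorithm estimates $\va^*$ from the label and the non-overlapping positions $r-s+1,\dots,s$ of each patch.\footnote{We follow the description in their text, which their Lemma~4.1 requires. Their displayed index ranges contain a misprint, since they have negative length $r-2s$.} It can fail when $\vw^*$ vanishes on these positions.

\begin{prop}
\label{prop:fail}
Let $r=3$, $s=2$, $k=2$ and $\alpha=0$, and let $\vx$ be uniform on $\{\pm1\}^5$. For any step sizes and sample sizes, there is a target with $\sigma_1=1$ on which Algorithm~1 of \citet{dg18} has risk at least $1/12$ with probability at least $1/2$.
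\end{prop}

Second, the one excluded slope gives a hard problem.

\begin{prop}
\label{prop:abs}
A proper learner with the guarantee of Theorem~\ref{thm:main} for $\alpha=-1$ would give a randomized polynomial-time algorithm, in the same model of computation, for $2$-coloring $3$-uniform hypergraphs.
\end{prop}

That problem is NP-complete \citep{lov73}.

\section{Proofs and Technical Insights}
\label{sec:proof}
If $\sigma_1=0$, all labels vanish and the algorithm returns $\widehat{\va}=\vect{0}$, which has risk zero. Otherwise, multiplying the labels by $t>0$ leaves $\cW$ unchanged, multiplies $\widehat{\va}$ by $t$, and multiplies the risk by $t^2$. Since $\sigma$ is positively homogeneous, we may therefore assume
\[
\norm{\vw^*}=\norm{\va^*}=1.
\]
Because $\sigma$ is $1$-Lipschitz and each coordinate lies in at most two patches,
\begin{equation}
\norm{\phi_{\vw}(\vx)-\phi_{\vw'}(\vx)}^2\le\norm{\vw-\vw'}^2\sum_{j=1}^k\norm{\mP_j\vx}^2\le2B^2\norm{\vw-\vw'}^2. \label{eq:lip}
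\end{equation}
Taking $\vw'=\vect{0}$ gives $\norm{\phi_{\vw}(\vx)}^2\le2B^2$ whenever $\norm{\vw}\le1$, and hence $y^2\le2B^2$.

\subsection{Analysis of Stage 1}
Let $\vm=\E[y\vx]$. The key step is an exact formula for the filter.

\begin{lem}[Three Numbers Determine the Filter]
\label{lem:key}
There are $j\in\{1,\dots,k\}$, $\vc^*\in[-1,1]^3$ and $t\ge\kappa/(2k^3)$ such that $F_j(\vc^*,\vm)=t\,\vw^*$.
\end{lem}

\begin{proof}
The function $\vx\mapsto|\vw^{*\top}\mP_j\vx|\,\vx$ is odd, so its mean is zero. By~\eqref{eq:split} and $\E[\vx\vx^\top]=\mathbf{I}$,
\begin{equation}
\vm=\kappa\sum_{j=1}^ka_j^*\,\mP_j^\top\vw^*. \label{eq:moment}
\end{equation}
Pad $\vw^*$ with zeros to length $2s$, and call its two halves $\vect{u},\vect{v}\in\R^s$. The vector $\mP_j^\top\vw^*$ has $\vect{u}$ in block $j$, $\vect{v}$ in block $j+1$, and zeros elsewhere. So for every $j\ge1$,
\begin{equation}
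\vm_{[j]}=\kappa\,(a_j^*\vect{u}+a_{j-1}^*\vect{v}),\qquad
\vm_{[j+1]}=\kappa\,(a_{j+1}^*\vect{u}+a_j^*\vect{v}). \label{eq:blocks}
\end{equation}
Put $D_j=(a_j^*)^2-a_{j-1}^*a_{j+1}^*$. Eliminating $\vect{v}$ and then $\vect{u}$ gives
\[
a_j^*\vm_{[j]}-a_{j-1}^*\vm_{[j+1]}=\kappa D_j\vect{u},\qquad
a_j^*\vm_{[j+1]}-a_{j+1}^*\vm_{[j]}=\kappa D_j\vect{v}.
\]
That is, $F_j(\vc^*,\vm)=\kappa D_j\vw^*$ for $\vc^*=(a_{j-1}^*,a_j^*,a_{j+1}^*)$.

It remains to find $j$ with $D_j\ge1/(2k^3)$. Expanding the squares shows that
\[
2\sum_{j=1}^kD_j=\sum_{i\in\mathbb{Z}}(a_i^*-a_{i-2}^*)^2.
\]
Choose $\ell$ with $(a_\ell^*)^2\ge1/k$. Since $a_{\ell-2k}^*=0$, the number $a_\ell^*$ is the sum of the $k$ differences $a_i^*-a_{i-2}^*$ with $i=\ell,\ell-2,\dots,\ell-2k+2$. By Cauchy--Schwarz, their squares sum to at least $1/k^2$. Hence $\sum_{j=1}^kD_j\ge1/(2k^2)$, and some $D_j$ is at least $1/(2k^3)$.
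\end{proof}

The formula is stable under rounding $\vc^*$ and estimating $\vm$.

\begin{lem}[The List Contains a Good Filter]
\label{lem:list}
With probability at least $1-\delta/2$, some $\vw\in\cW$ satisfies $\norm{\vw-\vw^*}\le\sqrt{\epsilon}/(2B)$.
\end{lem}

\begin{proof}
We have $\norm{y\vx}^2\le2B^4$. By Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) and the choice of $T_1$, the bound $\norm{\widehat{\vm}-\vm}\le1/N$ holds with probability at least $1-\delta/2$. Assume that it does.

Take $j,\vc^*,t$ from Lemma~\ref{lem:key}. Let $\vc$ be a grid point with $\norm{\vc-\vc^*}_\infty\le1/N$, and let $\vp=F_j(\vc,\widehat{\vm})/t$. Since $t>0$, we have $\overline{\vp}\in\cW$. The definition of $F_j$ gives $\norm{F_j(\vc',\vm')}\le2\norm{\vc'}_\infty\norm{\vm'}$ for all $\vc',\vm'$, and~\eqref{eq:blocks} gives $\norm{\vm}\le\norm{\vect{u}}+\norm{\vect{v}}\le2$. By bilinearity,
\[
\norm{\vp-\vw^*}=\frac1t\norm{F_j(\vc,\widehat{\vm}-\vm)+F_j(\vc-\vc^*,\vm)}\le\frac{6}{tN}\le\frac{12k^3}{\kappa N}\le\frac{\sqrt{\epsilon}}{4B}.
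\]
Finally, $\norm{\overline{\vp}-\vp}\le\big|1-\norm{\vp}\big|\le\norm{\vp-\vw^*}$, so normalizing at most doubles the error.
\end{proof}

\subsection{Analysis of Stage 2}
The sampling error of $\widehat L(\vw,\va)$ is at most quadratic in $\norm{\va}$, so the ridge penalty absorbs it.

\begin{lem}[Regression Competes with Every Candidate]
\label{lem:ridge}
Condition on Stage~1. With probability at least $1-\delta/2$, we have $L(\widehat{\vw},\widehat{\va})\le L(\vw,\va^*)+4\lambda$ for every $\vw\in\cW$.
\end{lem}

\begin{proof}
For $\vw\in\cW$ let $\vz_{\vw}=(\phi_{\vw}(\vx),y)\in\R^{k+1}$. The matrix $\vz_{\vw}\vz_{\vw}^\top$ has $(k+1)^2$ entries and norm $\norm{\vz_{\vw}}^2\le4B^2$. By Lemma~\ref{lem:hoeffding}, the choice of $T_2$ and a union bound, with probability at least $1-\delta/2$,
\[
\big\|\widehat{\E}[\vz_{\vw}\vz_{\vw}^\top]-\E[\vz_{\vw}\vz_{\vw}^\top]\big\|\le\lambda\qquad\text{for all }\vw\in\cW.
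\]
The quadratic forms of these two matrices at $(\va,-1)$ are $\widehat L(\vw,\va)$ and $L(\vw,\va)$. Therefore $|\widehat L(\vw,\va)-L(\vw,\va)|\le\lambda(\norm{\va}^2+1)$ on all of $\cW\times\R^k$. Using this twice, with the minimality of $(\widehat{\vw},\widehat{\va})$ and $\norm{\va^*}=1$, we get
\[
L(\widehat{\vw},\widehat{\va})\le\widehat L(\widehat{\vw},\widehat{\va})+\lambda\norm{\widehat{\va}}^2+\lambda\le\widehat L(\vw,\va^*)+2\lambda\le L(\vw,\va^*)+4\lambda.\qedhere
\]
\end{proof}

\subsection{Putting Things Together: Proof of Theorem~\ref{thm:main}}
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:list} and~\ref{lem:ridge} both hold. Let $\vw$ be the filter from Lemma~\ref{lem:list}. By~\eqref{eq:lip},
\[
L(\widehat{\vw},\widehat{\va})\le L(\vw,\va^*)+4\lambda\le2B^2\norm{\vw-\vw^*}^2+4\lambda\le\frac{\epsilon}{2}+\frac{\epsilon}{2}=\epsilon.
\]
The algorithm averages $T_1$ vectors and solves at most $k(2N+1)^3$ ridge regressions, each with $k$ unknowns and $T_2$ samples. Since $r\le d\le B^2$, the total cost is $\poly(k,B,1/\epsilon,\log(1/\delta))$. \qed

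\section{Conclusion and Future Work}
\label{sec:con}
When patches overlap by at most half, the first moment confines the filter to one of $k$ explicit subspaces of dimension at most three. Learnability follows by a grid search and linear regression. Our list has $O(k^{10}B^3\epsilon^{-3/2})$ members, and it would be useful to replace the grid by a faster search that still works for every filter. It is also natural to ask how the complexity of proper learning grows with the ratio $r/s$.

\begin{thebibliography}{99}

\bibitem[Brutzkus and Globerson(2017)]{bg17}
A.~Brutzkus and A.~Globerson.
Globally optimal gradient descent for a ConvNet with Gaussian inputs.
In \emph{ICML}, 2017. arXiv:1702.07966.

\bibitem[Cao and Gu(2019)]{cg19}
Y.~Cao and Q.~Gu.
Tight sample complexity of learning one-hidden-layer convolutional neural networks.
In \emph{NeurIPS}, 2019. arXiv:1911.05059.

\bibitem[Diakonikolas et~al.(2020)]{dkkz20}
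I.~Diakonikolas, D.~M. Kane, V.~Kontonis, and N.~Zarifis.
Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks.
In \emph{COLT}, 2020. arXiv:2006.12476.

\bibitem[Du and Goel(2018)]{dg18}
S.~S. Du and S.~Goel.
Improved learning of one-hidden-layer convolutional neural networks with overlaps.
arXiv:1805.07798, 2018.

\bibitem[Ge et~al.(2015)]{ghjy15}
R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan.
Escaping from saddle points: online stochastic gradient for tensor decomposition.
In \emph{COLT}, 2015.

\bibitem[Ge et~al.(2017)]{gjz17}
R.~Ge, C.~Jin, and Y.~Zheng.
No spurious local minima in nonconvex low rank problems: a unified geometric analysis.
In \emph{ICML}, 2017.

\bibitem[Ge et~al.(2019)]{gklw19}
R.~Ge, R.~Kuditipudi, Z.~Li, and X.~Wang.
Learning two-layer neural networks with symmetric inputs.
In \emph{ICLR}, 2019. arXiv:1810.06793.

\bibitem[Goel et~al.(2018)]{gkm18}
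S.~Goel, A.~Klivans, and R.~Meka.
Learning one convolutional layer with overlapping patches.
In \emph{ICML}, 2018. arXiv:1802.02547.

\bibitem[Hoeffding(1963)]{hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lov\'asz(1973)]{lov73}
L.~Lov\'asz.
Coverings and colorings of hypergraphs.
In \emph{Proc.\ 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem[Oymak and Soltanolkotabi(2018)]{os18}
S.~Oymak and M.~Soltanolkotabi.
End-to-end learning of a convolutional neural network via deep tensor decomposition.
arXiv:1805.06523, 2018.

\bibitem[Xu et~al.(1995)]{xltk95}
G.~Xu, H.~Liu, L.~Tong, and T.~Kailath.
A least-squares approach to blind channel identification.
\emph{IEEE Transactions on Signal Processing}, 43(12):2982--2993, 1995.

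\bibitem[Yang et~al.(2026)]{yscf26}
G.~Yang, W.~Shi, Y.~Cao, and L.~Feng.
Learning CNN filters via generalized Stein's method.
arXiv:2609.02875, 2026.

\end{thebibliography}

\appendix

\section{A Useful Lemma}

\begin{lem}[\citealp{hoe63}]
\label{lem:hoeffding}
Let $Z\in\R^n$ be random with $\norm{Z}\le R$, and let $\widehat Z$ be the average of $T$ independent copies. For every $\tau>0$,
\[
\Pr\big(\|\widehat Z-\E Z\|>\tau\big)\le2n\exp\Big(-\frac{T\tau^2}{2nR^2}\Big).
\]
\end{lem}

The case $n=1$ is Hoeffding's inequality. The general case follows by applying it to each coordinate with threshold $\tau/\sqrt n$.

\section{Omitted Proofs}
\label{app:omitted}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:fail}}
Consider the targets $(\vw^*,\va^*)=(\ve_1,\ve_1)$ and $(\ve_3,\ve_2)$, whose labels are $\sigma(x_1)$ and $\sigma(x_5)$. The first stage of the algorithm sees only $(x_2,x_4,y)$, and this triple has the same law under both targets. The later stages change the output weights only by a sign. So the returned pair $(\vw,\va)$ has the same law of $(|a_1|,|a_2|)$ under both targets.

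Suppose $|a_2|\ge|a_1|$ has probability at least $1/2$. Take the target $\sigma(x_1)$ and fix an output in this event. If $\va=\vect{0}$, its risk is $1/2$. Otherwise, the computation in~\eqref{eq:moment} gives $\E[y\vx]=\ve_1/2$ and
\[
\E[f(\vx,\vw,\va)\,\vx]=\tfrac12\,(a_1w_1,\ a_1w_2,\ a_1w_3+a_2w_1,\ a_2w_2,\ a_2w_3).
\]
The latter vector is orthogonal to $\vect{q}=(a_2^2,0,-a_1a_2,0,a_1^2)$. By Cauchy--Schwarz,
\[
\frac{a_2^4}{4}=\Big(\E\big[(y-f(\vx,\vw,\va))\,\vect{q}^\top\vx\big]\Big)^2\le L(\vw,\va)\norm{\vect{q}}^2\le3a_2^4\,L(\vw,\va),
\]
so the risk is at least $1/12$. In the remaining case $|a_1|\ge|a_2|$ has probability at least $1/2$, and the same argument applies to the target $\sigma(x_5)$. \qed

\subsection{Proof of Proposition~\ref{prop:abs}}
The reduction is from set splitting, as in \citet{bg17}. Given a $3$-uniform hypergraph on $d$ vertices, let $\vect{b}_1,\dots,\vect{b}_n\in\R^d$ be the indicator vectors of its vertices and of its edges. Compute a Cholesky factorization $\frac1n\sum_i\vect{b}_i\vect{b}_i^\top=\mathbf{C}\mathbf{C}^\top$. Take $k=1$ and $r=s=d$, let $\vx$ be uniform on the vectors $\pm\mathbf{C}^{-1}\vect{b}_i$, and let every label be $1$. Assumption~\ref{as:dist} holds with $B^2=nd$.

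A proper coloring $\chi\in\{\pm1\}^d$ satisfies $|\chi^\top\vect{b}_i|=1$ for all $i$. If one exists, the labels are realized by $\vw^*=\mathbf{C}^\top\chi$ and $a^*=1$, with $\sigma_1=1$. Now suppose $(\vw,a)$ has risk at most $1/(25n)$. Then $a>0$, and $\vect{g}=a\,\mathbf{C}^{-\top}\vw$ satisfies $4/5\le|\vect{g}^\top\vect{b}_i|\le6/5$ for all $i$. An edge on which $\vect{g}$ has constant sign would give $|\vect{g}^\top\vect{b}_i|\ge12/5$. So the signs of $\vect{g}$ form a proper coloring. \qed

\end{document}
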